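\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\varepsilon}
\newcommand{\gh}{\widehat g}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Cooperative Online Learning with Anonymous Feedback:\\ A Continuum of Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

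\begin{abstract}
\noindent We determine when, and how fast, a network of online learners can learn if the agents cannot tell their own feedback from that of others. In each round an adversary activates an agent $u$, and its linear loss reaches each agent $v$ with probability $P_{uv}$. We show that sublinear network regret is possible if and only if $P$ is the matrix of hitting probabilities of a transient Markov chain. In that case the minimax regret over $T$ rounds is $T^{1/2+\theta/\pi}$ up to logarithmic factors, where the angle $\theta$ measures how far the chain is from being reversible. Every exponent in $[1/2,1)$ occurs, and three agents suffice for an irrational one. The optimal algorithm is a fractional-order form of gradient descent. The learnability criterion extends to every finite family of activation distributions. With simultaneous activations, the same exponents arise for isolated agents running unrestricted algorithms.
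\end{abstract}

\section{Introduction}
The simplest way to make online learners cooperate is to let each one train on all the feedback that reaches it. A sensor can update its model on every reading it overhears, and a server on every record in its log, without tracking where the data came from. The risk is that the data an agent trains on may differ systematically from the data on which it is evaluated.

Cesa-Bianchi, Cesari and Monteleoni \cite{CCM} formalized this practice as the \textsl{oblivious network interface}. An agent gets \textsl{paid} feedback when it is active and \textsl{free} feedback when a neighbor is active, and it treats the two alike. They proved that the network regret is $\scO(\sqrt{\alpha T})$ under i.i.d.\ activations, where $\alpha$ is the independence number of the network, and that adversarial activations force linear regret on a star. Later work has accordingly regarded stochastic activations as necessary for this interface \cite{CCD}. Yet the two results do not say which feature of the star prevents learning, or what happens when links drop messages or the activation distribution drifts.

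Our goal is to classify all networks. Suppose that an adversary activates one agent per round, and let $P_{uv}$ be the probability that the feedback of $u$ reaches $v$. Two extreme cases are easy. If no message ever arrives, then each agent trains on exactly the losses it pays. If every message arrives, then all agents hold the same model. Either way the regret is of order $\sqrt T$. Now take three agents on a cycle, and let feedback reach the next agent with probability $1/2$ and the one after it with probability $1/4$. We show that the minimax regret of this network is, within a factor $\sqrt{\log T}$, of order
\begin{equation}\label{e:example}
T^{\frac12+\frac1\pi\arctan\frac{\sqrt3}{5}}=T^{0.606\ldots}.
\end{equation}

The general answer (Theorem~\ref{t:network}) has two parts. First, a network is learnable exactly when $P_{uv}$ is the probability that some killed random walk started at $u$ visits $v$, with agents allowed to share a state. Second, the minimax regret of a learnable network is
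\[
T^{1/2+\theta/\pi}\qquad\text{up to logarithmic factors,}
\]
where $\theta$ is the half-angle of the smallest sector containing the numerical range of the walk's Laplacian after diagonal rescaling. Reversible walks have $\theta=0$. With $N\ge3$ agents the exponent is at most $1-1/N$, and every value in $[1/2,1-1/N)$ occurs.

We work in a more general setting, where the adversary chooses in each round one of finitely many distributions over active and informed agents. This covers simultaneous activations, drifting activation probabilities and changing graphs. Every such model has either linear regret or regret polynomially smaller than $T$, and a linear program decides which (Theorems~\ref{t:upper} and~\ref{t:linear}). We obtain the exact exponent for all networks, and for all models in which the agents' probabilities of being informed form linearly independent vectors. The unusual exponents do not depend on restricting the interface. They also occur for isolated agents, who have no free feedback but do not know how many others are active (Theorem~\ref{t:isolated}).

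The two main technical steps are the analysis of a gradient method whose memory follows a power law (Theorem~\ref{t:upper}), and a long-memory loss process that no single agent can exploit (Theorem~\ref{t:lower}).

\section{Related Works}
The closest work is \cite{CCM}. Its interface was carried over to feedback graphs in \cite{CCD}, again with stochastic activations. Adversarial activations are studied in \cite{HIMM,HHE,ACL}, where agents relay gradients, identify senders, or fetch their neighbors' models. Temporal feedback graphs \cite{GS,LL} prescribe in advance which rounds each decision may use. Our adversary shares with some of the constructions in \cite{LL} the principle of making each loss unpredictable from the view of the learner who pays it. In our setting, however, the pattern of observations is unknown and the instance does not grow with $T$.

For a single learner, finite problems have few possible rates. Finite partial monitoring games have minimax regret $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ \cite{BFPRS}, and feedback graphs obey a similar trichotomy \cite{ACDK}. Lattimore \cite{Lat} obtains all exponents in $[1/2,1]$ using infinite outcome spaces, and the exponent $4/7$ in a finite game under Rustichini's regret. Those rates reflect the cost of exploration. Our problem has no exploration, since predictions do not affect what is observed.

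Several of our tools come from other fields. The link between inverse $M$-matrices, Markov chains and maximum principles is classical \cite{DMS}, as is the use of contractions and sector conditions for nonsymmetric Dirichlet forms \cite{MR}. Our angle is the \textsl{essential phase} used in the study of synchronization \cite{WMCQ}. Its bound $\pi/2-\pi/n$ parallels the eigenvalue bound of Dmitriev and Dynkin \cite{DD}. Trading gain for phase with a fractional integrator goes back to Bode \cite{Bode}, and fractional differences are standard in numerical analysis \cite{Lub} and time series \cite{Hos}. Theorem~\ref{t:untuned} borrows the telescoping over time scales used for swap regret in \cite{DDFG,PR}. To our knowledge, the connection between hitting probabilities, this angle and minimax regret is new.

\section{Preliminaries and definitions}
Let $V=\{1,\dots,N\}$ be the set of agents. A \textsl{mode} is a probability distribution over pairs $(S,F)$ with $S\subseteq F\subseteq V$. The agents in $S$ are \textsl{active} and those in $F$ are \textsl{informed}. A \textsl{model} is a finite set $\cm$ of modes. The stochastic setting of \cite{CCM} has a single mode. A \textsl{network} is given by a matrix $P\in[0,1]^{V\times V}$ with unit diagonal. It has one mode for each $u\in V$, in which $S=\{u\}$ and $\P(v\in F)=P_{uv}$. Receptions within a round may be arbitrarily correlated.

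The decision set $\cx$ is a closed convex subset of the Euclidean unit ball of some $\R^d$, with $0\in\cx$. Unless stated otherwise, losses are linear: $\ell_t(x)=g_t\cdot x$ with $\|g_t\|\le1$. The adversary fixes modes $\omega_1,\dots,\omega_T\in\cm$ and losses $\ell_1,\dots,\ell_T$ in advance. In round $t$:
\begin{enumerate}
\item each agent $v$ holds a prediction $x_t(v)\in\cx$;
\item a pair $(S_t,F_t)$ is drawn from $\omega_t$, independently of the past;
\item the system pays the average of $\ell_t(x_t(v))$ over $v\in S_t$, and the agents in $F_t$ receive $\ell_t$.
\end{enumerate}

\begin{assumption}[Anonymous feedback]\label{a:anon}
The prediction $x_t(v)$ is a function of $t$, of the pairs $(s,\ell_s)$ with $s<t$ and $v\in F_s$, and of a random seed, which may be shared. The function may depend on $v$, $\cm$, $\cx$ and $T$.
\end{assumption}

This keeps the central requirement of the oblivious network interface, that paid and free feedback look the same. It also allows a clock and agent-specific tuning, so our lower bounds apply to the interface of \cite{CCM} as well. The \textsl{network regret} is
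\[
R_T=\max_{x\in\cx}\ \E\sum_{t=1}^T\frac1{|S_t|}\sum_{v\in S_t}\big(\ell_t(x_t(v))-\ell_t(x)\big),
\]
where rounds with $S_t=\varnothing$ contribute zero. The \textsl{minimax regret} is $R_T^*=\sup_{\cx}\inf\sup R_T$, with the infimum over strategies satisfying Assumption~\ref{a:anon} and the inner supremum over modes and losses. Constants in asymptotic notation depend only on the model.

The \textsl{payment profile} and \textsl{hearing profile} of $v$ are the vectors $w_v,h_v\in\R^{\cm}$ given by
\[
w_v(\omega)=\E_\omega\frac{\I\{v\in S\}}{|S|},\qquad h_v(\omega)=\P_\omega(v\in F).
\]
We discard agents that are never active, so both are nonzero. Since $x_t(v)$ is independent of $S_t$,
\begin{equation}\label{e:regret}
R_T=\max_{x\in\cx}\sum_{t=1}^T\sum_{v\in V}w_v(\omega_t)\,\E\big[\ell_t(x_t(v))-\ell_t(x)\big].
\end{equation}
Agents with proportional hearing profiles have the same \textsl{type}. Number the types $1,\dots,n$. Let $W_i$ be the sum of the payment profiles of type $i$, and $H_i$ the smallest of its hearing profiles. Let $W$ and $H$ be the matrices with these columns.

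A \textsl{Laplacian} is a real $n\times n$ matrix $L$ with $L_{ij}\le0$ for $i\ne j$ and with row sums $\kappa_i\ge0$. It describes a Markov chain that jumps from $i$ to $j$ at rate $|L_{ij}|$ and is killed at rate $\kappa_i$.

\begin{definition}
A model is \textsl{balanced} if $W=HL$ for some Laplacian $L$.
\end{definition}

This is a linear feasibility problem in $L$. If it holds, then for any loss $\ell$ and any points $x,x_1,\dots,x_n$,
\begin{equation}\label{e:balance}
\sum_iW_i(\omega)\big(\ell(x_i)-\ell(x)\big)
=\sum_jH_j(\omega)\Big[\sum_{i\ne j}|L_{ji}|\big(\ell(x_j)-\ell(x_i)\big)+\kappa_j\big(\ell(x_j)-\ell(x)\big)\Big].
\end{equation}
So it suffices for each type to compete, on the losses it hears, with the comparator and with the other types.

A Laplacian with $W=HL$ is invertible. Otherwise, take $y$ with $Ly=0$ and $\max_iy_i>0$, and let $B$ be the set where the maximum is attained. The chain can neither leave $B$ nor be killed in it, so $L\one_B\le0$. Then $\sum_{i\in B}W_i=HL\one_B\le0$, which is false.

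For $0\le\varphi<\pi/2$, a real matrix $A$ is \textsl{$\varphi$-sectorial} if $y^*Ay\in\{re^{\ii\tau}:r\ge0,\ |\tau|\le\varphi\}$ for all complex vectors $y$.

\begin{definition}
The \textsl{angle} $\theta(L)$ is the infimum of the $\varphi$ such that $LD$ is $\varphi$-sectorial for some positive diagonal matrix $D$.
\end{definition}

If $A$ is $\varphi$-sectorial, then so is $EAE$ for every positive diagonal $E$. Hence $\theta(EL)=\theta(L)$. The \textsl{classes} of $L$ are the communicating classes of its chain. After reordering, $L$ is block triangular, with one irreducible diagonal block $L_B$ for each class $B$. The following facts are proved in Appendix~\ref{s:angle}.

\begin{lemma}\label{l:angle}
Let $L$ be an invertible $n\times n$ Laplacian with $m$ classes.
\begin{enumerate}[label=(\alph*)]
\item $\theta(L)=\max_B\theta(L_B)\le\pi/2-\pi/\max\{n,2\}$.
\item For all small $s>0$ there is a positive diagonal $D$, with condition number $\scO(s^{-2(m-1)})$, such that $LD$ is $(\theta(L)+\scO(s))$-sectorial.
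\item $\theta(L)=0$ if and only if each class is reversible, that is, there are $p_i>0$ with $p_iL_{ij}=p_jL_{ji}$ whenever $i$ and $j$ are in the same class.
\end{enumerate}
\end{lemma}

\section{Fractional Gradient Descent}
For $\gamma\in(0,1]$ write $(1-\zeta)^\gamma=1-\sum_{k\ge1}a_k\zeta^k$. Then $a_1=\gamma$ and $a_{k+1}=a_k(k-\gamma)/(k+1)$, so the $a_k$ are nonnegative, and they sum to one. Fractional Gradient Descent (FGD) takes each gradient step from an average of the past iterates with these weights. For $\gamma=1$ it is projected online gradient descent.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} Fractional Gradient Descent
\smallskip\hrule\smallskip
\noindent\textbf{Parameters:} order $\gamma\in(0,1]$, learning rate $\eta>0$\\
\textbf{Initialization:} $x_t=0$ for all $t\le1$\\
For $t=1,2,\dots$
\begin{enumerate}
\item hold the prediction $x_t$;
\item set $\gh_t=g_t$ if feedback arrives, and $\gh_t=0$ otherwise;
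\item let $x_{t+1}$ be the Euclidean projection onto $\cx$ of $\sum_{k\ge1}a_kx_{t+1-k}-\eta\,\gh_t$.
\end{enumerate}
\smallskip\hrule\medskip

Let $\Delta_t=x_t-\sum_{k\ge1}a_kx_{t-k}$. In terms of power series, $\sum_t\Delta_t\zeta^t=(1-\zeta)^\gamma\sum_tx_t\zeta^t$.

\begin{lemma}\label{l:fgd}
Let $\beta=1-\gamma$. For all $t,T\ge1$ and $x\in\cx$:
\begin{enumerate}[label=(\alph*)]
\item $\eta\,\gh_t\cdot(x_{t+1}-x)\le-\Delta_{t+1}\cdot(x_{t+1}-x)$;
\item $\|x_{t+1}-x_t\|\le2\eta$;
\item $\big\|\sum_{t=1}^T\Delta_{t+1}\big\|\le eT^\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is the optimality condition of the projection. The average $\sum_ka_kx_{t+1-k}$ lies in $\cx$ and projections are nonexpansive, so $\|\Delta_{t+1}\|\le\eta$. The increments $x_t-x_{t-1}$ are the coefficients of $(1-\zeta)^\beta\sum_t\Delta_t\zeta^t$. The coefficients of $(1-\zeta)^\beta$ have absolute sum at most $2$, which gives (b).

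For (c), write $(1-\zeta)^{-\beta}=\sum_{k\ge0}b_k\zeta^k$, where $b_k\ge0$. Then $\sum_{t=1}^T\Delta_{t+1}=\sum_{k=0}^{T-1}b_kx_{T+1-k}$. Its norm is at most $\sum_{k=0}^{T-1}b_k=\prod_{k=1}^{T-1}(1+\beta/k)\le eT^\beta$.
\end{proof}

\section{Balanced Activations}
By \eqref{e:balance}, each type must compete with other types that move as fast as it does. We do not bound these comparisons one at a time. Their sum is controlled by a quadratic form in the iterates, which has the right sign when the phase of $(1-\zeta)^\gamma$ and the angle of $L$ add up to at most $\pi/2$. A smaller order $\gamma$ tolerates a larger angle, but it increases the bound in Lemma~\ref{l:fgd}(c).

If an agent $v$ of type $i$ has $H_i=p_vh_v$ with $p_v<1$, we let it pass each feedback to FGD independently with probability $p_v$.

\begin{theorem}\label{t:upper}
Let $W=HL$ for a Laplacian $L$ with $m$ classes. Suppose that $LD$ is $\varphi$-sectorial, where $D=\diag(\eta_1,\dots,\eta_n)$ is positive. If the agents of type $i$ run FGD with order $\gamma=1-2\varphi/\pi$ and learning rate $\eta_i$, then
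\begin{equation}\label{e:upper}
R_T\le e\,T^{2\varphi/\pi}\sum_j\frac{\kappa_j}{\eta_j}+2T\sum_{i,j}|L_{ji}|\,\eta_i .
\end{equation}
In particular, $R_T^*=\scO\big(T^{1/2+\theta(L)/\pi}(\log T)^{m-1}\big)$, and the exponent is at most $1-1/\max\{n,2\}$.
\end{theorem}
\begin{proof}
For an agent of type $j$, the inputs $\gh_t$ are independent across rounds. Each equals $g_t$ with probability $H_j(\omega_t)$ and is zero otherwise. The predictions of agents of the same type therefore have the same law. Choose one agent of each type, and denote its variables by $x_t(j)$, $\gh_t(j)$ and $\Delta_t(j)$.

The vector $\gh_t(j)$ is independent of $x_t(1),\dots,x_t(n)$. By \eqref{e:regret} and $W=HL$, the regret against $x\in\cx$ equals
\[
\E\sum_{t=1}^T\sum_j\gh_t(j)\cdot\sum_iL_{ji}\big(x_t(i)-x\big).
\]
By Lemma~\ref{l:fgd}(b), replacing $x_t(i)$ with $x_{t+1}(i)$ changes this by at most the second term of \eqref{e:upper}. Next,
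\[
\sum_iL_{ji}\big(x_{t+1}(i)-x\big)=\sum_{i\ne j}|L_{ji}|\big(x_{t+1}(j)-x_{t+1}(i)\big)+\kappa_j\big(x_{t+1}(j)-x\big).
\]
The coefficients on the right are nonnegative, and $x_{t+1}(i)$ and $x$ lie in $\cx$. Applying Lemma~\ref{l:fgd}(a) to each term gives, for every realization,
\[
\sum_{t,j}\gh_t(j)\cdot\sum_iL_{ji}\big(x_{t+1}(i)-x\big)
\le\sum_j\frac{\kappa_j}{\eta_j}\,x\cdot\sum_{t=1}^T\Delta_{t+1}(j)-\sum_{t=1}^T\sum_{i,j}\frac{L_{ji}}{\eta_j}\,\Delta_{t+1}(j)\cdot x_{t+1}(i).
\]
Lemma~\ref{l:fgd}(c) bounds the first sum on the right by the first term of \eqref{e:upper}. It remains to show that the subtracted sum is nonnegative.

Fix a coordinate of $\R^d$. Let $\chi_t\in\R^n$ collect this coordinate of $x_t(1),\dots,x_t(n)$, and put $\chi(\zeta)=\sum_{t\le T+1}\chi_t\zeta^t$. Up to degree $T+1$, the coefficients of $(1-\zeta)^\gamma\chi(\zeta)$ collect the same coordinate of the $\Delta_t(j)$. By Parseval's identity, the coordinate contributes
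\[
\frac1{2\pi}\int_0^{2\pi}\overline{(1-e^{\ii\xi})^\gamma}\ \ \chi(e^{\ii\xi})^*\,D^{-1}L\,\chi(e^{\ii\xi})\,d\xi .
\]
Since $\Re(1-e^{\ii\xi})\ge0$, the first factor has argument at most $\gamma\pi/2=\pi/2-\varphi$ in absolute value. The matrix $D^{-1}L=D^{-1}(LD)D^{-1}$ is $\varphi$-sectorial. So the integrand has nonnegative real part, and \eqref{e:upper} follows.

Finally, take $D$ from Lemma~\ref{l:angle}(b) with $s=1/\log T$, and multiply it by the scalar that minimizes \eqref{e:upper}. The result is $\scO\big(s^{-(m-1)}T^{1/2+\theta(L)/\pi+\scO(s)}\big)$, and $T^{\scO(s)}=\scO(1)$. The bound on the exponent is Lemma~\ref{l:angle}(a).
\end{proof}

FGD uses a clock and is tuned to the model. Neither is needed for sublinear regret. The next algorithm depends only on $\cx$ and $T$, is the same for all agents, and acts only when feedback arrives. It thus runs with the oblivious network interface exactly as defined in \cite{CCM}. The condition on types holds in every network, as shown in Section~\ref{s:adv}.

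\begin{theorem}\label{t:untuned}
Let $W=HL$ for a Laplacian $L$, and suppose that agents of the same type have equal hearing profiles. Let the losses be convex, with gradients of norm at most $1$. Let $K$ be the largest integer with $K^{K+1}\le T$. Each agent runs $K$ copies of projected gradient descent started at $0$, with learning rates $K^{-1},\dots,K^{-K}$, and predicts their average. Then
\[
R_T\le5\tr(L)\,\frac TK=\scO\Big(\frac{T\log\log T}{\log T}\Big).
\]
\end{theorem}
\begin{proof}
As before, choose one agent of each type $j$. Let $x_t^k(j)$ be the iterate of its $k$-th copy. Let $\ell_t^j=\ell_t$ if it is informed in round $t$, and $\ell_t^j=0$ otherwise. By convexity, \eqref{e:regret} and \eqref{e:balance}, the regret against $x$ is at most
\[
\frac1K\,\E\sum_j\Big[\sum_{i\ne j}|L_{ji}|\sum_{k,t}\big(\ell^j_t(x^k_t(j))-\ell^j_t(x^k_t(i))\big)+\kappa_j\sum_{k,t}\big(\ell^j_t(x^k_t(j))-\ell^j_t(x)\big)\Big].
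\]
Gradient descent with rate $\eta$ satisfies $\ell^j_t(x_t)-\ell^j_t(u_t)\le(\|x_t-u_t\|^2-\|x_{t+1}-u_t\|^2)/(2\eta)+\eta/2$ for any $u_t\in\cx$. Summing, as in \cite{Zin}, its regret against a sequence $(u_t)$ of path length $\Lambda$ is at most $(1+4\Lambda)/(2\eta)+\eta T/2$.

Copy $k+1$ of type $i$ has path length at most $K^{-k-1}T$. So copy $k$ of type $j$ has regret at most $3T/K$ against it, and also against the constant $x$. In the first sum over $k$ and $t$, pair copy $k$ of $j$ with copy $k+1$ of $i$ for each $k<K$. The remaining pair costs at most $2T$. Each sum over $k$ and $t$ is therefore at most $5T$, and $\sum_{i\ne j}|L_{ji}|+\kappa_j=L_{jj}$.
\end{proof}

\section{Lower Bounds}
We first show that balance is necessary. An agent can never rule out that the losses are independent of the modes, so it must learn to play the best response to what it hears. If the model is not balanced, duality gives losses for which these responses are jointly worse than a fixed action.

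\begin{theorem}\label{t:linear}
If the model is not balanced, then $R_T^*=\Omega(T)$. The bound holds when $\cx$ is a simplex with $n+1$ vertices.
\end{theorem}
\begin{proof}
Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, let $e_0=0$, and let $\cx$ be the convex hull of $e_0,\dots,e_n$. The matrices $HL$ form the cone generated by the $H_i(e_i-e_j)^\top$ with $i\ge1$, $j\ge0$ and $j\ne i$. Since $W$ is outside this cone, Farkas' lemma gives $\mu_1,\dots,\mu_n\in\R^{\cm}$ such that, with $\mu_0=0$,
\[
\sum_iW_i\cdot\mu_i>0\qquad\text{and}\qquad H_i\cdot\mu_i\le H_i\cdot\mu_j\quad\text{for all such }i,j.
\]
Subtract $\e H_i/\|H_i\|$ from each $\mu_i$ with $i\ge1$, for a small $\e>0$. No two $H_i$ are proportional, so all the inequalities are now strict. Rescale so that all entries of the $\mu_i$ lie in $[-1,1]$.

Consider the environment $\mathcal E$ whose rounds are i.i.d., with $\omega_t$ uniform and $g_t=\pm e_j$ with probability $(1\pm\mu_j(\omega_t))/(2n)$ for $j\ge1$. In each round, agent $v$ observes $\pm e_j$ with probability $h_v\cdot(\one\pm\mu_j)/(2n|\cm|)$, and otherwise observes nothing. Define $\mathcal E_i$ in the same way, replacing each $\mu_j$ with the constant $(H_i\cdot\mu_j)/(H_i\cdot\one)$. The observations of an agent of type $i$ have the same law under $\mathcal E$ and $\mathcal E_i$.

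Fix a strategy, and let $R$ be its worst-case regret. Under $\mathcal E_i$ the losses are independent of the modes, and $e_i$ is the unique minimizer of their mean. Hence $\E[g_t]\cdot(x-e_i)\ge c\|x-e_i\|$ on $\cx$ for some $c>0$. Every term of the expected regret against $e_i$ is nonnegative, and each agent has positive mean payment. So $\sum_t\E\|x_t(v)-e_i\|=\scO(R)$ for every $v$. If $v$ has type $i$, then the same bound holds under $\mathcal E$. The expected regret against $e_0$ under $\mathcal E$ now gives
\[
R\ge\frac1{n|\cm|}\sum_{t,v,j}(w_v\cdot\mu_j)\,\E\big[e_j\cdot x_t(v)\big]\ge\frac T{n|\cm|}\sum_iW_i\cdot\mu_i-\scO(R).
\]
Thus $R=\Omega(T)$.
\end{proof}

We now match the exponent of Theorem~\ref{t:upper}. Let $y_t$ be the vector of mean losses that the agents hear in round $t$. In a balanced model, the mean losses they pay form the vector $z_t=L^\top y_t$. We construct a Gaussian process in which each $z_t(v)$ is independent of the past of $y(v)$, although the sum of all the $z_t(v)$ can be much larger than $\sqrt T$. Its covariance comes from the following dual certificate for the angle, proved in Appendix~\ref{s:angle}.

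\begin{lemma}\label{l:dual}
Let $L$ be an irreducible invertible Laplacian with $\theta=\theta(L)>0$. There are a Hermitian positive semidefinite matrix $Y$ and a real symmetric positive definite matrix $Y_0$ such that, for all $v$,
\[
e^{-\ii\theta}(YL)_{vv}\in\R\qquad\text{and}\qquad(Y_0L)_{vv}=\Re\,(YL)_{vv}.
\]
\end{lemma}

\begin{lemma}\label{l:process}
Let $L$ be an irreducible invertible Laplacian and $\beta=2\theta(L)/\pi$. For each $T\ge2$ there are centered, jointly Gaussian vectors $y_1,\dots,y_T$ such that, with $z_t=L^\top y_t$:
\begin{enumerate}[label=(\alph*)]
\item $z_t(v)$ is independent of $(y_1(v),\dots,y_{t-1}(v))$ for all $t$ and $v$;
\item $\E\|y_t\|^2=\scO(1)$;
\item $\sum_{t,v}z_t(v)$ has variance $\Omega(T^{1+\beta})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\sum_vz_t(v)=\kappa\cdot y_t$, where $\kappa=L\one\ne0$. If $\theta=\theta(L)$ is zero, take independent standard Gaussian vectors. Otherwise let $r=1-1/T$, and define
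\[
f(\xi)=2\Re\big[\ii e^{-\ii\theta}(1-re^{\ii\xi})^{-\beta}\big],\qquad
p(\xi)=2\Re\big[(1-re^{\ii\xi})^{-1}\big]-1=\sum_{k\in\mathbb Z}r^{|k|}e^{\ii k\xi}.
\]
The function $p$ is the Poisson kernel, which is positive. Write $1-re^{\ii\xi}=\sigma e^{\ii\tau}$, where $\sigma\ge1/T$ and $|\tau|<\pi/2$. The sine is concave on $[0,\pi]$, so
\[
f(\xi)=2\sigma^{-\beta}\sin\big(\beta(\pi/2+\tau)\big)\ge2\beta\sigma^{-\beta}\cos\tau=\beta\sigma^{1-\beta}\big(p(\xi)+1\big)\ge\delta\,p(\xi),
\qquad\delta=\beta T^{\beta-1}.
\]
Take $Y$ and $Y_0$ from Lemma~\ref{l:dual}. Both summands of $\Phi(\xi)=(f(\xi)-\delta p(\xi))Y+\delta p(\xi)Y_0$ are positive semidefinite. Taking real parts entrywise, set
\[
\Gamma(k)=\Re\,\frac1{2\pi}\int_0^{2\pi}\Phi(\xi)e^{-\ii k\xi}\,d\xi .
\]
The block matrix $(\Gamma(t-s))_{s,t\le T}$ is the real part of a Hermitian positive semidefinite matrix, so it is a covariance matrix. Let $(y_t)$ be centered Gaussian with $\E[y_sy_t^\top]=\Gamma(t-s)$.

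For $k\ge1$, the $k$-th Fourier coefficient of $f$ is $\ii e^{-\ii\theta}b_kr^k$, where $b_k\in\R$ is the $k$-th coefficient of $(1-\zeta)^{-\beta}$. By Lemma~\ref{l:dual},
\[
\E\big[y_s(v)z_{s+k}(v)\big]=(\Gamma(k)L)_{vv}
=b_kr^k\Re\big[\ii e^{-\ii\theta}(YL)_{vv}\big]+\delta r^k\big[(Y_0L)_{vv}-\Re\,(YL)_{vv}\big]=0 .
\]
This proves (a). The mean of $f$ is $2\sin\theta$, so $\Gamma(0)\preceq2\Re Y+Y_0$, which proves (b). For (c), keep only the second summand of $\Phi$. Since $r^{T-1}\ge1/e$, the variance is at least
\[
\delta\,\kappa^\top Y_0\kappa\sum_{s,t\le T}r^{|t-s|}\ge\frac\beta e\,\kappa^\top Y_0\kappa\ T^{1+\beta}.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:lower}
Suppose that the hearing profiles of the agents are linearly independent, and that $W=HL$ for a Laplacian $L$. Then
\[
R_T^*=\Omega\big(T^{1/2+\theta(L)/\pi}\big/\sqrt{\log T}\big).
\]
The bound holds for $\cx=[-1,1]$ and $g_t\in\{-1,1\}$, that is, for two experts with binary losses.
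\end{theorem}
\begin{proof}
Each type consists of one agent. By Lemma~\ref{l:angle}(a), some class $B$ has $\theta(L_B)=\theta(L)$. Apply Lemma~\ref{l:process} to $L_B$, and extend $z_t$ by zero outside $B$.

The matrix $W=HL$ has independent columns, so $W^\top$ has a right inverse. Use it to define $\mu_t\in\R^{\cm}$ with $W^\top\mu_t=\e z_t$, where $\e=c/\sqrt{\log T}$. Then $H^\top\mu_t=\e(L^{-1})^\top z_t$. Since $L$ is block triangular, the block of $L^{-1}$ on $B$ is $L_B^{-1}$. Hence
\begin{equation}\label{e:means}
w_v\cdot\mu_t=\e z_t(v)\quad\text{for all }v,\qquad h_v\cdot\mu_t=\e y_t(v)\quad\text{for }v\in B.
\end{equation}
Let $A$ be the event that all entries of $\mu_1,\dots,\mu_T$ lie in $[-1,1]$. By Lemma~\ref{l:process}(b) and a union bound, $\P(A^c)\le T^{-2}$ if the constant $c$ is small enough.

The adversary first draws $\mu=(\mu_t)$. It then draws the rounds independently, with $\omega_t$ uniform and $g_t\in\{-1,1\}$ of mean $\I_A\,\mu_t(\omega_t)$. Given $\mu$ and on the event $A$, the observations of agent $v$ are independent. In round $s$ it sees $\pm1$ with probability $(h_v\cdot\one\pm h_v\cdot\mu_s)/(2|\cm|)$, and otherwise sees nothing. For any strategy there are therefore functions $\phi_{t,v}\colon\R^{t-1}\to[-1,1]$ such that
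\[
\E[x_t(v)\mid\mu]=\phi_{t,v}(h_v\cdot\mu_1,\dots,h_v\cdot\mu_{t-1})\qquad\text{on }A.
\]
Denote the right-hand side by $\phi_{t,v}$ as well. Given $\mu$, the prediction $x_t(v)$ is independent of $(\omega_t,g_t)$. So the expected loss of the system is
\[
\frac\e{|\cm|}\sum_{t,v}\E\big[\I_A\,z_t(v)\,\phi_{t,v}\big].
\]
Without $\I_A$ every term vanishes. For $v\in B$ this follows from \eqref{e:means} and Lemma~\ref{l:process}(a), and for $v\notin B$ we have $z_t(v)=0$. By the Cauchy--Schwarz inequality, removing $\I_A$ changes each term by $\scO(1/T)$. The expected loss of the system is thus $\scO(1)$ in absolute value.

The best point of $[-1,1]$ has loss $-\big|\sum_{t,v}w_v(\omega_t)g_t\big|$. By Jensen's inequality given $\mu$, and removing $\I_A$ as before,
\[
\E\Big|\sum_{t,v}w_v(\omega_t)g_t\Big|\ge\frac\e{|\cm|}\,\E\Big|\sum_{t,v}z_t(v)\Big|-\scO(1)=\Omega\big(\e\,T^{1/2+\theta(L)/\pi}\big),
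\]
where the last step is Lemma~\ref{l:process}(c). Some realization of the modes and losses has regret at least the average.
\end{proof}

\section{Adversarial Activations}\label{s:adv}
We now specialize to networks. Let $Q$ be a substochastic matrix with spectral radius less than one, so that its Markov chain is eventually killed. Its \textsl{hitting matrix} $G$ has as entry $G_{ij}$ the probability that the chain started at $i$ ever visits $j$, with $G_{ii}=1$. We say that $Q$ \textsl{generates} the network $P$ if $P_{uv}=G_{\iota(u)\iota(v)}$ for some map $\iota$ from the agents onto the states.

\begin{theorem}\label{t:network}
Let $P$ be any network. If no chain generates $P$, then $R_T^*=\Theta(T)$. If $P$ is generated by a chain $Q$ with $m$ communicating classes, and $\theta=\theta(I-Q)$, then
\[
\Omega\big(T^{1/2+\theta/\pi}\big/\sqrt{\log T}\big)\le R_T^*\le\scO\big(T^{1/2+\theta/\pi}(\log T)^{m-1}\big).
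\]
The exponent is $1/2$ if and only if each class is reversible. Moreover, the untuned algorithm of Theorem~\ref{t:untuned} has sublinear regret on every network generated by a chain.
\end{theorem}
\begin{proof}
Here $w_v$ is the $v$-th basis vector and $h_v$ is the $v$-th column of $P$. Every column has maximum entry $1$, so proportional columns are equal, as Theorem~\ref{t:untuned} requires. By the strong Markov property, any chain as above satisfies $(I-Q)^{-1}=GE$, where $E$ is the diagonal part of $(I-Q)^{-1}$. Thus $G^{-1}=E(I-Q)$ is a Laplacian with the same classes and angle as $I-Q$.

Suppose that $Q$ generates $P$. The columns of $G$ are independent, so the types are the fibers of $\iota$. Then $H=WG$, and the model is balanced with $L=G^{-1}$.

Conversely, suppose that $W=HL$, and let $\iota$ map each agent to its type. Then $P_{uv}=(L^{-1})_{\iota(u)\iota(v)}$. Write $L=E'(I-Q)$, where $E'$ is the diagonal part of $L$. The matrix $Q$ is substochastic, and its spectral radius is less than one because $L$ is invertible. Now $L^{-1}=GE(E')^{-1}$, and both $L^{-1}$ and $G$ have unit diagonal. So $L^{-1}=G$, and $Q$ generates $P$.

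The linear bound and the upper bounds now follow from Theorems~\ref{t:linear}, \ref{t:upper} and~\ref{t:untuned}. For the remaining lower bound, let the adversary use only one agent of each type. The resulting model has $W=I$ and $H=G$, so Theorem~\ref{t:lower} applies. The claim on reversibility is Lemma~\ref{l:angle}(c).
\end{proof}

\paragraph{Undirected networks.}
If $P$ is symmetric and learnable, then $L=G^{-1}$ is symmetric and diagonally dominant, hence $0$-sectorial. By \eqref{e:upper}, plain gradient descent with the common learning rate $1/\sqrt T$ has regret $\scO(\sqrt T)$. This is optimal already for one agent, so symmetric networks have regret either $\Theta(\sqrt T)$ or $\Theta(T)$.

Hitting probabilities satisfy $G_{ik}\ge G_{ij}G_{jk}$. An undirected graph with reliable links is therefore learnable exactly when it is a disjoint union of cliques, which explains the star of \cite{CCM}. A complete graph whose links work with probability $p<1$ is also learnable, because
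\[
P^{-1}=\frac1{1-p}\Big(I-\frac p{1-p+Np}\one\one^\top\Big)
\]
is a Laplacian.

\paragraph{Directed rings.}
Let $C$ be the cyclic shift on $N\ge3$ agents, and let $Q=\rho C$ with $0<\rho<1$. This chain generates the network in which feedback travels at least $k<N$ steps around the ring with probability $\rho^k$. We claim that
\begin{equation}\label{e:ring}
\theta(I-\rho C)=\max_j\big|\arg(1-\rho e^{2\pi\ii j/N})\big| .
\end{equation}
The matrix $L=I-\rho C$ is normal, so its numerical range is the convex hull of its eigenvalues. This gives the upper bound with $D=I$. For the lower bound, if $y^*L=\lambda y^*$ with $y\ne0$, then $y^*LDy=\lambda\,y^*Dy$ has the argument of $\lambda$ for every positive diagonal $D$.

The right-hand side of \eqref{e:ring} is continuous in $\rho$. It tends to $0$ as $\rho\to0$ and to $\pi/2-\pi/N$ as $\rho\to1$. So rings realize every exponent in $(1/2,1-1/N)$, although at $\rho=0$ and at $\rho=1$ the regret is of order $\sqrt T$. The case $N=3$, $\rho=1/2$ is \eqref{e:example}. There $2\cos2\theta=11/7$ is not an algebraic integer, so $\theta/\pi$ is irrational.

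\paragraph{Isolated agents.}
If $F=S$ in every mode, then no feedback is free. Assumption~\ref{a:anon} lets an agent use everything it observes, so it is no restriction. The agent still does not know the weight $1/|S_t|$ of its loss. The next result shows that an arbitrarily small drift in the activation distribution can then produce the same exponents.

\begin{theorem}\label{t:isolated}
Let $N\ge3$ and $1/2<q<1-1/N$. There is a model with $N$ agents and $N$ modes, with $F=S$ in every mode, such that $\Omega(T^q/\sqrt{\log T})\le R_T^*\le\scO(T^q)$. All modes can be chosen arbitrarily close to the uniform distribution on the nonempty subsets of $V$.
\end{theorem}
\begin{proof}
Consider the linear map that sends a signed measure $\nu$ on the nonempty subsets of $V$ to
\[
(w,h)=\sum_S\nu(S)\big(\one_S/|S|,\ \one_S\big)\in\R^N\times\R^N .
\]
Singletons give the vectors $(e_v,e_v)$. Combining them with pairs gives the vectors $(e_u+e_v,0)$ for $u\ne v$. Since $N\ge3$, the map is onto. The total mass of $\nu$ is $w\cdot\one$. The uniform distribution has full support, and its image is $(\one/N,a\one)$ for some $a>0$. Hence every nearby pair $(w,h)$ with $w\cdot\one=1$ is the image of a nearby probability distribution.

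By \eqref{e:ring}, choose $\rho$ with $1/2+\theta(I-\rho C)/\pi=q$. For a small $\e>0$, set
\[
H=\Big(a-\frac\e N\Big)\one\one^\top+\e I,\qquad L=\frac{I-\rho C}{aN(1-\rho)},\qquad W=HL .
\]
Then $W\one=\one$. As $\e\to0$, the rows of $W$ tend to $\one/N$ and those of $H$ tend to $a\one$. So each pair of corresponding rows is realized by a mode. The matrix $H$ is invertible and $L$ is irreducible, so Theorems~\ref{t:upper} and~\ref{t:lower} apply.
\end{proof}

\section{Conclusions}
With anonymous feedback, learning is possible exactly when a Markov chain links what the agents pay to what they hear. On networks, the irreversibility of this chain sets the exponent of the regret. Finite cooperative problems thus have a continuum of minimax rates, even though they involve no exploration.

Several questions remain open. For balanced models that are not networks and have dependent hearing profiles, we bound the exponent by $1/2+\inf_L\theta(L)/\pi$, but we do not know whether this is tight. Our bounds leave logarithmic gaps, and we have not optimized their dependence on the network. The exact rates are for linear losses and for agents that have a clock and know the model. For general convex losses, or for identical untuned agents, Theorem~\ref{t:network} settles which networks are learnable but leaves the optimal rate open.

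\appendix
\section{The Angle of a Laplacian}\label{s:angle}
Both proofs use the following fact. If $L$ is an irreducible invertible Laplacian and $D\ne0$ is real and diagonal, then
\begin{equation}\label{e:positive}
LD+DL^\top\succeq0\quad\Longrightarrow\quad D\text{ is positive.}
\end{equation}
Indeed, $L_{ii}>0$ gives $D_{ii}\ge0$. If $D_{ii}=0$, then the $i$-th row of $LD+DL^\top$ vanishes, so $D_{jj}=0$ whenever $L_{ij}\ne0$. Irreducibility would then force $D=0$.

\begin{proof}[Proof of Lemma~\ref{l:angle}]
Suppose first that $L$ is irreducible. If $n=1$, then $\theta(L)=0$. If $n\ge2$, let $p$ be the stationary distribution of the chain without killing. The flows $p_i|L_{ij}|$, $i\ne j$, form a circulation, which decomposes into simple cycles. Hence $\diag(p)L$ is a nonnegative diagonal matrix plus a nonnegative combination of matrices $I-C_l$. Here $C_l$ is the shift along a cycle of length $l\le n$, and $I-C_l$ is extended by zero outside the cycle. The matrix $I-C_l$ is normal with eigenvalues $1-e^{2\pi\ii j/l}$, so it is $(\pi/2-\pi/l)$-sectorial. Thus $\theta(L)\le\pi/2-\pi/n$.

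The infimum defining $\theta=\theta(L)$ is attained. To see this, take a minimizing sequence of matrices $D$ with trace one, and pass to a limit point. For this $D$ the matrix $LD$ is $\theta$-sectorial, and $D$ is positive by \eqref{e:positive}.

Write $LD=M+M'$, with $M$ symmetric and $M'$ skew-symmetric. Sectoriality gives $M\succeq0$ and $(\tan\theta)M+\ii M'\succeq0$. If $My=0$ for a real $y$, then the second form vanishes at $y$. This gives $M'y=0$, so $LDy=0$ and $y=0$. Hence $M$ is positive definite.

Now let $L$ be block upper triangular with irreducible diagonal blocks $L_1,\dots,L_m$. These are invertible Laplacians. Let $\bar\theta=\max_b\theta(L_b)$. Restricting to vectors supported on one class shows that $\theta(L)\ge\bar\theta$. Let $D_0$ combine the optimal diagonal matrices of the blocks, and let $A_0$ be the block diagonal part of $LD_0$. Then $A_0$ is $\bar\theta$-sectorial, and $\Re\,y^*A_0y\ge c\|y\|^2$ for some $c>0$.

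Let $E$ be the diagonal matrix equal to $s^b$ on the $b$-th class. Then $E^{-1}LD_0E=A_0+\scO(s)$, which is $(\bar\theta+\scO(s))$-sectorial for small $s$. Multiplying by $E$ on both sides shows that the same holds for $LD_0E^2$. This proves (a) and (b).

For (c), a real $0$-sectorial matrix is symmetric. So $\theta(L_b)=0$ implies that $L_bD$ is symmetric for some positive diagonal $D$. This is reversibility with $p_i=1/D_{ii}$. Conversely, if $\diag(p)L_b$ is symmetric, then it is positive semidefinite by diagonal dominance, and hence $0$-sectorial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:dual}]
Let $\psi=\pi/2-\theta\in(0,\pi/2)$. We claim that no real diagonal $D$ makes the Hermitian part of $e^{\ii\psi}LD$ positive definite. Such a $D$ would be positive, as the diagonal entries show. Definiteness would persist for some $\psi'\in(\psi,\pi/2)$. Testing on $y$ and on $\bar y$ would give $\Re(e^{\pm\ii\psi'}y^*LDy)\ge0$ for all $y$. Then $LD$ would be $(\pi/2-\psi')$-sectorial, contrary to the definition of $\theta$.

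These Hermitian parts thus form a real subspace that misses the open cone of positive definite matrices. By separation, there is a nonzero Hermitian $Y\succeq0$ with $\Re\tr(e^{\ii\psi}YLD)=0$ for all real diagonal $D$. Equivalently, $e^{-\ii\theta}(YL)_{vv}$ is real for all $v$.

Suppose that no suitable $Y_0$ exists. Then the vector with entries $\Re\,(YL)_{vv}$ lies outside the convex cone formed by the diagonals of the matrices $Y_0L$, with $Y_0$ real, symmetric and positive definite. By separation, there is a real diagonal $D\ne0$ such that
\[
\tr(Y_0LD)\ge0\ge\Re\tr(YLD)\qquad\text{for all such }Y_0 .
\]
The first inequality gives $M=LD+DL^\top\succeq0$, so $D$ is positive by \eqref{e:positive}. The second gives $\tr(YM)\le0$, so the range of $Y$ lies in the kernel of $M$.

The matrix $M$ is irreducible and positive semidefinite, with nonpositive off-diagonal entries. By the Perron--Frobenius theorem, its kernel is spanned by a vector $y$ with positive entries. Hence $Y=\lambda yy^\top$ with $\lambda>0$. Each number $(YL)_{vv}=\lambda y_v(y^\top L)_v$ then lies both in $\R$ and in $e^{\ii\theta}\R$, so it is zero. This gives $y^\top L=0$, which contradicts the invertibility of $L$.
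\end{proof}

\end{document}
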